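# Instance-Optimal Imitation of Hindsight Trajectories for Isolated Microgrid Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long-duration storage is often dispatched by learning a state-of-charge (SoC) reference from hindsight-optimal trajectories. We determine how close a non-anticipatory policy can come to hindsight, and give a way of imitating hindsight that gets there. The governing quantity is $N$, the expected number of episodes of storage operation between contacts with the SoC limits in the hindsight solution. For hybrid storage with losses, power ratings and terminal contracts, under seasonal and correlated netload, a kernel-weighted policy has regret $O((N+1)\log T)$ over $T$ periods for smooth generation costs, and $O(\sqrt{T(N+1)\log T})$ for piecewise linear ones. For a fixed number of devices it needs polynomially many hindsight solves, however long the memory of the weather. Conversely, on every smooth instance whose devices respond to price, every policy has regret $\Omega(N/\log T)-O(1)$. The policy is therefore optimal on each such instance, up to logarithmic factors. For a quadratic model with storage duration $D$, the optimal regret is $\tilde\Theta(T/D^2)$ without seasons and $\tilde\Theta(T/D^{2/3})$ under the worst seasons.

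## I. Introduction

An isolated microgrid must commit stored energy long before it knows the weather. The hindsight-optimal dispatch of any weather year is easy to compute. The best non-anticipatory dispatch is much harder, because its state includes every device and everything in the past that predicts netload. Learning from hindsight solutions is thus attractive.

Qi, Baker and Xu [1] regress hindsight SoC on past netload and past SoC with a Gaussian kernel, and track the result. They report a gap of 20–35% to perfect foresight that narrows with duration, and they state a sublinear regret bound. Their argument lets the error in predicting the hindsight SoC vanish as scenarios are added. Regression, however, converges to a conditional mean, while the hindsight SoC also depends on future weather. Two questions remain. How much regret is unavoidable in a given microgrid? Can imitation of hindsight attain that amount?

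We answer both up to logarithmic factors for smooth, price-responsive systems, and prove upper bounds well beyond that class. The contributions are:

1. *Imitation Policy:* The policy keeps a simulated "shadow" weather year and follows its hindsight dispatch. In each period it moves the shadow weather toward the real weather without changing the distribution of the shadow year.
2. *Upper Bound:* Its regret is $O(\log T)$ per hindsight episode for smooth generation costs. Netload need not be stationary or Markov, and the solution need not be nondegenerate (Theorem 1).
3. *Instance-Wise Lower Bound:* Every policy pays $\Omega(1/\log T)$ per episode when devices respond to price, even if it knows the weather model and has unlimited computing power (Theorem 2 and Corollary 1).
4. *Duration Laws:* Seasonality can change the decay of optimal regret from $D^{-2}$ to $D^{-2/3}$. Direct regression on past SoC can have linear regret where logarithmic regret is attainable.

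Section II reviews earlier work, and Section III sets up the model. Section IV presents the policy and the theorems. Section V works out examples, and Section VI concludes. The longer proofs are in the Appendix.

## II. Literature Review

Kernel-weighted SoC references were developed in [2], [3] and [1]. Lyapunov methods bound the long-run average cost of storage networks [4]. Online learning gives optimal regret against a class of fixed policies [5], which is a weaker benchmark than perfect foresight. Rates of order $D^{-2}$, up to logarithms, are known for a single store under stationary noise [6], [7].

Hindsight learning has been analyzed through a bias term that must be bounded separately for each problem [8]. The closest storage result is that of Anunrojwong, Kumar and Kumar [9]. They obtain nearly tight regret exponents by averaging hindsight values, for one lossless store with i.i.d. prices and capacity proportional to $T$. Polylogarithmic regret is also known for online linear programs with independent nonstationary arrivals [10]. These models differ from ours. We know of no earlier instance-wise characterization of regret for several stores under seasonal, correlated input.

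Bounding the value of information by causal transport and entropy is due to Acciaio, Backhoff-Veraguas and Zalashko [11]; see also [12], and [13] for day-ahead storage bids. Our coupling follows the sequential construction of Marton and Talagrand [14], [15]. Perfect foresight carries infinite information, so entropy bounds do not apply to it directly. We show that about $N\log T$ nats of it suffice, that the coupling can be computed with polynomially many scenarios, and that the same information budget yields a converse.

We borrow three further ideas. Hindsight storage prices are constant between contacts with the limits [16]. Retaining one particle makes importance resampling exact [17]. Stein's identity counts the pieces of isotonic and total-variation fits [18], [19].

## III. Problem Formulation and Preliminaries

### A. Oracle Multi-Period Economic Dispatch

There are $n$ storage devices and $T\ge2$ periods. Device $i$ has SoC $h_{i,t}$, with $h_{i,0}$ given. The feasible set $\mathcal X$, assumed nonempty, is defined by

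$$h_{i,t}\in\mathcal H_{i,t},\qquad u_{i,t}:=h_{i,t}-h_{i,t-1}\in\mathcal U_{i,t}.$$

These sets are compact intervals, and $0\in\mathcal U_{i,t}$. A terminal contract is encoded in $\mathcal H_{i,T}$. We write $\mathcal U_t=\prod_i\mathcal U_{i,t}$. For netload $\xi\in\mathbb R^T$, the cost is

$$F(h;\xi)=\sum_{t=1}^Tf_t(u_t,\xi_t),\qquad f_t(u,\xi_t)=C_t\Big(\xi_t+\sum_i\phi_i(u_i)\Big)+\sum_ik_i(u_i).\tag{1}$$

Here $\phi_i$ converts a change of SoC into power drawn, and $k_i$ is a wear cost. The function $C_t:\mathbb R\to\mathbb R$ is the cost of balancing the bus by generation, shedding or curtailment. Any imbalance can thus be settled at a price.

**Assumption 1.** Each $C_t$ and $\phi_i$ is convex, $\phi_i(0)=0$, and each $k_i$ is $\kappa$-strongly convex. Either all $C_t$ are nondecreasing or all $\phi_i$ are linear.

Then $F$ is jointly convex. The **oracle economic dispatch (OED)** $V(\xi)=\min_{h\in\mathcal X}F(h;\xi)$ has a unique solution $h^\star(\xi)$, with increments $u^\star$. Constant efficiencies and convex hull curves as in [1] give piecewise linear $\phi_i$. Linear wear costs are covered by adding a tie-breaking term $\kappa u^2/2$, since $\kappa$ enters Theorem 1 only through $\Lambda$ below.

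### B. Netload and Regret

**Assumption 2.** The netload is $\xi_t=\Psi_t(\zeta_1,\dots,\zeta_t)$, where the innovations $\zeta_t$ are independent standard Gaussians. The map $\Psi:\mathbb R^T\to\mathbb R^T$ is known and $\sigma$-Lipschitz in the Euclidean norm $\|\cdot\|$.

This includes every Gaussian process, with any seasonal mean, whose covariance has norm at most $\sigma^2$. It also includes such processes passed through Lipschitz power curves.

A non-anticipatory policy chooses $h_t$ from $\zeta_{\le t}$ and independent randomness, and keeps $h\in\mathcal X$. Define

$$\Delta(h;\xi)=F(h;\xi)-V(\xi),\qquad \mathrm{Regret}=\mathbb E\,\Delta(h;\xi).$$

Let $R^\star$ be the infimum of regret over all such policies.

Fix a scale $\Lambda\ge2$ that bounds $n$, $\sigma^{\pm1}$, $\kappa^{-1}$, $|\Psi_t(0)|$, $|h_{i,0}|$, the magnitudes of all interval endpoints, and the Lipschitz constants of $\phi_i$ and $k_i$. We also require slopes $|C_t'(z)|\le\Lambda(1+|z|)$. The constants $\beta$ and $\bar c$ introduced later lie in $[1/\Lambda,\Lambda]$. Put

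$$L=\log(\Lambda T).$$

The letter $c$ denotes absolute constants, and "poly" denotes quantities at most $(\Lambda T)^c$. Each $f_t(\cdot,\xi_t)$ is Lipschitz on $\mathcal U_t$, for both the $\ell_1$ and $\ell_\infty$ norms, with a constant $G=\mathrm{poly}\cdot(1+\|\zeta\|)$. In particular $\mathbb EG^2\le\mathrm{poly}$.

Let $\gamma$ be the standard Gaussian law and $\Phi$ its distribution function. We use two standard facts.

- *Talagrand's inequality* [15]. If $\nu$ is a law on $\mathbb R$ with quantile function $q_\nu$, and $Z\sim\gamma$, then
$$\mathbb E\big(q_\nu(\Phi(Z))-Z\big)^2\le2\,\mathrm{KL}(\nu\|\gamma).\tag{2}$$
In particular, the squared mean of $\nu$ is at most $2\,\mathrm{KL}(\nu\|\gamma)$.
- *Stein's identity.* For Lipschitz $\psi$, $\mathbb E[\zeta_t\psi(\zeta)]=\mathbb E[\partial_t\psi(\zeta)]$.

Call the generation cost *$\beta$-smooth* if each $C_t'$ is $\beta$-Lipschitz. The bus prices of a dispatch are then $p(h;\xi)=\nabla_\xi F(h;\xi)$. The hindsight bus prices are $\pi(\xi)=p(h^\star(\xi);\xi)$.

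**Lemma 1.** For $\beta$-smooth costs, all $h\in\mathcal X$ and all $\xi,v\in\mathbb R^T$,

$$\|p(h;\xi)-\pi(\xi)\|^2\le2\beta\Delta(h;\xi),\qquad \Delta(h;\xi+v)\le2\Delta(h;\xi)+\beta\|v\|^2.\tag{3}$$

*Proof.* The function $V$ is convex, lies below $F(h^\star(\xi);\cdot)$, and touches it at $\xi$. Hence $\nabla V(\xi)=\pi(\xi)$, and

$$0\le\Delta(h;\xi+v)\le\Delta(h;\xi)+\langle p-\pi,v\rangle+\tfrac\beta2\|v\|^2.$$

Taking $v=(\pi-p)/\beta$ gives the first claim. The second follows from the first and $\langle p-\pi,v\rangle\le\|p-\pi\|^2/(2\beta)+\beta\|v\|^2/2$. ∎

### C. Hindsight Episodes

The *contact times* of device $i$ are $0$, $T$, and every $t$ at which $h^\star_{i,t}$ is an endpoint of $\mathcal H_{i,t}$. Consecutive contact times $s<s'$ delimit a *block* $\{s+1,\dots,s'\}$. A block is an *episode* unless it consists of one period with $u^\star_{i,t}=0$. A device that rests empty all winter therefore has no episodes during that time. Define

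$$N=\mathbb E[\text{number of episodes, summed over devices}].$$

This number can be estimated directly from offline OED solutions.

**Proposition 1. Compression of Foresight.** For every $\varepsilon\in(0,1)$ there are a finitely valued message $\alpha=\alpha(\zeta)$ and maps $\hat u_t(\alpha,\xi_t)\in\mathcal U_t$ such that

$$\mathrm{Ent}(\alpha)\le c(N+1)\log(\Lambda T/\varepsilon),\qquad\mathbb E\|\hat u-u^\star\|^2\le\varepsilon^2,$$

where $\mathrm{Ent}$ is Shannon entropy.

The message lists the episodes with one rounded price for each; see Appendix A. It is used only in the analysis.

## IV. Dispatch Framework and Regret Analysis

### A. Online SoC Reference Selection

A hindsight SoC carries information about coming weather, whereas the SoC of an online controller carries none beyond the observed past. A regression trained on the first and run on the second expects weather that does not arrive.

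Algorithm 1 avoids this mismatch. The storage follows a shadow weather in which those expectations are met on average, and the generator covers the difference from the real weather. We abbreviate $h^\star(\Psi(Y))$ to $h^\star(Y)$.

> **Algorithm 1: Shadow-Weather Imitation**
>
> *Input:* bandwidth $\eta$ and scenario number $S$. Draw $Z^0\sim\mathcal N(0,I_T)$. For $t=1,\dots,T$:
>
> **Step 1: Scenario Generation.** Set $Y^1=Z^{t-1}$. Form $Y^2,\dots,Y^S$ by copying its first $t-1$ coordinates and drawing the others afresh. Solve OED over the whole horizon for each $Y^s$.
>
> **Step 2: Kernel Weighting.** Draw $x=h^\star_{t-1}(Y^1)+\eta w$ with $w\sim\mathcal N(0,I_n)$. Compute normalized weights
> $$\omega_s\propto\exp\big(-\|x-h^\star_{t-1}(Y^s)\|^2/(2\eta^2)\big).$$
>
> **Step 3: Rank Matching.** Observe $\zeta_t$ and sort the scenarios by increasing $Y^s_t$. Let $Z^t$ be the first one at which the cumulative weight reaches $\Phi(\zeta_t)$.
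>
> **Step 4: Tracking.** Let $h_t$ be the projection of the reference $h^\star_t(Z^t)$ onto $h_{t-1}+\mathcal U_t$.

The final shadow weather is $\zeta'=Z^T$, with netload $\xi'=\Psi(\zeta')$. The kernel acts on only $n$ coordinates, so the scenario number does not grow exponentially with the memory of the weather.

### B. Regret Upper Bound

**Theorem 1. Regret of Imitation.** There are absolute constants $c_0,c_1,c$ with the following property. Under Assumptions 1 and 2, run Algorithm 1 with $\eta=(\Lambda T)^{-c_0}$ and $S\ge(\Lambda T)^{c_1n}$. It is non-anticipatory and always feasible, and:

(a) If the generation cost is $\beta$-smooth, then
$$\mathrm{Regret}\le c\,\beta\sigma^2(N+1)L.$$

(b) If each $C_t$ is $\bar c$-Lipschitz, smooth or not, then
$$\mathrm{Regret}\le c\,\bar c\,\sigma\sqrt{T(N+1)L}.$$

(c) The shadow netload $\xi'$ has exactly the law of $\xi$, and $\mathbb E\|h-h^\star(\xi')\|^2\le1/T$.

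The proof is in Appendix B. Part (b) covers linear fuel and shedding costs as in [1]. Part (c) says that the whole online SoC trajectory has nearly the same distribution as the hindsight trajectory.

### C. Regret Lower Bound and Instance Optimality

A converse needs some regularity. If a large deterministic daily swing keeps a device at full power, it has many episodes but gains almost nothing from foresight. We therefore count episodes according to how the device responds to price.

**Assumption 3.** For some $\chi\ge1$:

- Each $C_t$ is twice continuously differentiable with $C_t''\le\beta$, and $\kappa\ge\beta/\chi$.
- The functions $\phi_i,k_i$ are twice continuously differentiable off finitely many points, and $1/\chi\le\phi_i'\le\chi$.
- The map $\Psi$ is continuously differentiable, its partial derivatives are nonnegative, and $\partial\Psi_t/\partial\zeta_t\ge\sigma/\chi$.

The last condition holds, for example, for stable autoregressions with nonnegative coefficients and any seasonal mean.

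The exceptional points of $\phi_i,k_i$ and the endpoints of $\mathcal U_{i,t}$ are *breakpoints*. Period $t$ is *free* for device $i$ if $u^\star_{i,t}$ is not a breakpoint. It is *responsive* if, in addition, at the hindsight solution,

$$C_t''\ge\beta/\chi\qquad\text{and}\qquad q_{i,t}:=k_i''+\pi_t\phi_i''\le\chi\beta.$$

A block is *closed* if it ends at an SoC limit. Only the last block of a device can fail to be closed. For a closed episode $e$ whose set $J_e$ of free periods is nonempty, put

$$r_e=\frac{\#\{t:\ t\text{ and }t+1\text{ lie in }e\text{ and are responsive}\}}{|J_e|}.$$

Put $r_e=0$ for other episodes, and let $N^\circ=\mathbb E\sum_er_e\le N$.

**Theorem 2. Lower Bound on Every Instance.** Under Assumptions 1–3,

$$R^\star\ge\beta\sigma^2\left(\frac{(N^\circ)^2}{c\,n^4\chi^{24}(N+1)L}-\frac1T\right).$$

The proof is in Appendix C. The bound also applies to policies that act before seeing $\xi_t$, as in [1].

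**Corollary 1. Instance Optimality.** Suppose in addition that $N^\circ\ge\rho(N-2n-1)$ for some $\rho>0$. Then, with $c'$ depending only on $n,\chi,\rho$,

$$\beta\sigma^2\Big(\frac N{c'L}-1\Big)\le R^\star\le\mathrm{Regret}(\text{Algorithm 1})\le c\,\beta\sigma^2(N+1)L,$$

and

$$\mathrm{Regret}(\text{Algorithm 1})\le c'L^2\,(R^\star+\beta\sigma^2).$$

*Proof.* If $N\ge4n+2$, then $N^\circ\ge\rho N/2$, and Theorem 2 gives the first inequality. Otherwise its left side is negative for large $c'$. The rest follows from Theorem 1(a), after enlarging $c'$. ∎

The hypothesis allows efficiency deadbands and saturated ratings, provided that $r_e$ is not small on average. The next result verifies it from the model data when losses are priced through $k_i$.

**Proposition 2. A Sufficient Condition.** Under Assumptions 1–3, suppose that:

- $\phi_i(u)=u$ and $C_t''\ge\beta/\chi$;
- $k_i$ is twice continuously differentiable, with $k_i'(0)=0$ and $k_i''\le\chi\beta$;
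- $\mathcal H_{i,t}$ is constant for $t<T$, and $h_{i,0}\in\mathcal H_{i,t}$ for all $t$.

Let $\max_t|C_t'(\xi_t)|\le m$ with probability at least $1-1/(nT)$. If all charge ratings, discharge ratings and energy capacities exceed $2m/\kappa$, then Corollary 1 applies with $\rho=1/2$.

The proof is in Appendix D. The shape of the seasons and the ratios between device durations are unrestricted.

## V. Analytical Case Study

Take one device with $C_t(z)=z^2/2$, $\phi(u)=u$ and $k(u)=u^2/2$. Let $\xi_t=\mu_t+\zeta_t$ with $|\mu_t|\le1$. The SoC lies in $[-D/2,D/2]$ and must return to $h_0$ at time $T$. The rating $\mathcal U_t=[-2D,2D]$ never binds. Thus $D$ measures duration in periods of typical netload. Tildes hide powers of $\log T$.

### A. Dependence on Storage Duration

**Proposition 3. Duration Laws.** Let $D$ be an integer with $\log^2T\le D\le\sqrt T$, and let $T$ be a sufficiently large multiple of $32D$.

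(a) If $\mu=0$ and $h_0=0$, then $R^\star=\tilde\Theta(T/D^2)$.

(b) The largest value of $R^\star$ over $\mu$ and $h_0$ is $\tilde\Theta(T/D^{2/3})$.

Algorithm 1 attains both rates.

The proof, in Appendix E, counts episodes. The slower rate arises when the store stays nearly empty while the seasonal price falls. Hindsight then makes many small cycles that no online policy can time.

### B. Failure of Direct Regression on Past SoC

Set $\mu=0$ and remove the SoC and power limits, keeping $h_T=h_0$. With $\lambda_t=\xi_t+2u_t$, the stage cost is $(\lambda_t^2+\xi_t^2)/4$. Hindsight sets every $\lambda_t$ to the mean of $\zeta$, so $\mathbb E\|\lambda\|^2=1$.

Consider the exact regression of $h^\star_t$ on $(\xi_{\le t},h^\star_{<t})$, evaluated on the controller's own history and tracked exactly. It first chooses $\lambda_1=\zeta_1/T$. In the training data $\lambda_t=\lambda_1$, so it repeats this value through period $T-1$. The contract then forces $\lambda_T=\zeta_1/T+\sum_{t\ge2}\zeta_t$. The regret is at least $(T-2)/4$, despite unlimited data.

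Spreading each $\zeta_t$ evenly over the remaining periods has regret only $\frac14\sum_{j=2}^T1/j$. The failure is an instance of latching in imitation learning [20].

## VI. Conclusion and Discussion

For smooth, price-responsive microgrids, the unavoidable regret equals $\beta\sigma^2$ times the expected number of hindsight episodes, up to logarithmic factors. Kernel-weighted imitation attains it when run on a shadow weather. The count is additive over devices, so it attributes most of the regret to those that reach their limits most often.

The results have three limitations. The policy needs a weather generator and observes the current innovation. Its scenario bound is polynomial only for fixed $n$, and the exponents have not been optimized for practical use. For piecewise linear generation costs we prove the upper bound only, and instance optimality remains open.

## Appendix

### A. Proof of Proposition 1

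Extend $f_t(\cdot,\xi_t)$ from $\mathcal U_t$ to a convex function on $\mathbb R^n$ that is $G$-Lipschitz in $\ell_1$. The constraints are polyhedral, so the KKT conditions hold. They give subgradients $g_t$ with $\|g_t\|_\infty\le G$, and prices $\lambda_{i,t}$ that are constant on each block, such that $\lambda_t-g_t$ is normal to the box $\mathcal U_t$ at $u^\star_t$.

Clip the prices to $[-G,G]$. Each coordinate of $\lambda_t-g_t$ keeps its sign or becomes zero, so the vector stays normal. Hence $u_t^\star$ minimizes $f_t(u,\xi_t)-\langle\lambda_t,u\rangle$ over $\mathcal U_t$. It remains the minimizer if we impose $u_i=0$ for the devices that are not in an episode at time $t$.

If $\|\zeta\|\le M$, let $\alpha$ list each episode's device, endpoints and price, with the price rounded to a multiple of $\delta$. Otherwise let $\alpha$ be empty. Define $\hat u_t$ by the restricted minimization above, using the listed episodes and prices.

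When $\|\zeta\|\le M$, strong convexity gives $\|\hat u-u^\star\|\le\sqrt{nT}\,\delta/\kappa$. Taking the first list with the correct episodes and this accuracy makes $\alpha$ measurable. The event $\|\zeta\|>M$ has probability at most $T/M^2$, and on it $\|\hat u-u^\star\|^2\le nT\Lambda^2$. Suitable $M=\mathrm{poly}/\varepsilon$ and $\delta=\varepsilon/\mathrm{poly}$ therefore give the required error.

Each entry of the list takes at most $\mathrm{poly}/\varepsilon^2$ values. With a stop symbol, the lists form a prefix code of expected length at most $N+1$. This bounds the entropy. ∎

### B. Proof of Theorem 1

**(1) Information in the Hindsight SoC.** Let $x_t=h_t^\star(\zeta)+\eta w_t$, with independent standard Gaussian vectors $w_t$. Let $\nu_t$ be the conditional law of $\zeta_t$ given $(\zeta_{<t},x_{t-1})$. We claim that

$$\sum_t\mathbb E\,\mathrm{KL}(\nu_t\|\gamma)\le c(N+1)\log(\Lambda T/\eta).\tag{4}$$

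Apply Proposition 1 with $\varepsilon=\eta/T$, and put $\hat h_t=h_0+\sum_{s\le t}\hat u_s$. This is a function of $(\alpha,\zeta_{\le t})$, and $\mathbb E\|\hat h-h^\star\|^2\le\eta^2$.

Let $P$ be the law of $(\alpha,\zeta,x)$. Define a second law $\tilde P$ by drawing $\alpha$ and $\zeta$ independently from their marginals and setting $x_t=\hat h_t+\eta w_t$. The chain rule in the order $\zeta,\alpha,x$ gives

$$\mathrm{KL}(P\|\tilde P)=\mathrm{Ent}(\alpha)+\frac{\mathbb E\|\hat h-h^\star\|^2}{2\eta^2}\le\mathrm{Ent}(\alpha)+\frac12.$$

Now use the order $\alpha,x_0,\zeta_1,x_1,\zeta_2,\dots$. Under $\tilde P$, each $\zeta_t$ has law $\gamma$ given its predecessors. Dropping the other nonnegative terms yields

$$\mathrm{KL}(P\|\tilde P)\ge\sum_t\mathbb E\,\mathrm{KL}\big(P(\zeta_t\in\cdot\mid\alpha,\zeta_{<t},x_{<t})\,\|\,\gamma\big).$$

By convexity, conditioning on less can only decrease the right side. This proves (4).

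**(2) Invariance of the Shadow Law.** Suppose that $Z^{t-1}\sim\mathcal N(0,I_T)$. Shuffle the scenario labels in period $t$; almost surely this does not affect the selection. By Bayes' rule, given the shuffled scenarios and $x$, the position of $Z^{t-1}$ has law $\omega$.

The variable $\Phi(\zeta_t)$ is uniform and independent of the scenarios and $x$. So the position of $Z^t$ also has conditional law $\omega$, and

$$(Z^t,x)\overset d=(Z^{t-1},x).\tag{5}$$

By induction every $Z^t$ is standard Gaussian, so $\xi'\overset d=\xi$. Later periods do not change the first $t$ coordinates, so $Z^t_{\le t}=\zeta'_{\le t}$.

**(3) Finite-Scenario Error.** Fix $t$ and condition on $\zeta'_{<t}$. Let $K(x,Y)$ be the density of $\mathcal N(h^\star_{t-1}(Y),\eta^2I_n)$, and let $\bar K(x)$ be its mean over a fresh scenario $Y$. Put $\ell_s=K(x,Y^s)/\bar K(x)$. Then

$$\varrho:=\mathbb E\ell_1=\mathbb E\ell_2^2=\mathbb E_Y\int\frac{K(x,Y)^2}{\bar K(x)}\,dx\ge1.$$

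Partition $[-\Lambda,\Lambda]^n$ into at most $(3\Lambda\sqrt n/\eta)^n$ cells of diameter at most $\eta$. Suppose $h^\star_{t-1}(Y)$ lies in a cell of probability $b>0$, and let $Y'$ be a fresh scenario conditioned on that cell. Jensen's inequality gives $1/\bar K(x)\le b^{-1}\mathbb E_{Y'}[1/K(x,Y')]$. Moreover,

$$\int\frac{K(x,Y)^2}{K(x,Y')}\,dx=\exp\frac{\|h^\star_{t-1}(Y)-h^\star_{t-1}(Y')\|^2}{\eta^2}\le e.$$

Summing over cells gives $\varrho\le e(3\Lambda\sqrt n/\eta)^n$. Once $c_0$ is fixed, we can therefore choose $c_1$ so that $S\ge\varrho T^8$.

Given $x$, the fresh scenarios are independent. For $|\psi|\le1$ and $s\ge2$, the conditional mean of $\ell_s\psi(Y^s_t)$ is $\int\psi\,d\nu_t$, with $\nu_t$ evaluated at $(\zeta'_{<t},x)$. Treating $s=1$ separately, we get

$$\mathbb E\Big|\frac1S\sum_s\ell_s\psi(Y^s_t)-\int\psi\,d\nu_t\Big|\le\frac{\varrho+1}S+\sqrt{\frac\varrho S}\le3T^{-4}.$$

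Let $\hat\nu_t=\sum_s\omega_s\delta_{Y^s_t}$. Apply the last bound to $\psi=1$ and to the indicator of $(-\infty,y]$, and average over $\zeta'_{<t}$. This gives the first term in

$$\mathbb E\big|\hat\nu_t(-\infty,y]-\nu_t(-\infty,y]\big|\le\min\{6T^{-4},\,2\Phi(-|y|)\}.\tag{6}$$

The second term holds because both random measures have mean $\gamma$, by part (2).

Let $X_t=q_{\nu_t}(\Phi(\zeta_t))$, and note that $\zeta'_t=q_{\hat\nu_t}(\Phi(\zeta_t))$. The $L^1$ distance between quantile functions equals that between distribution functions. Bounding the minimum in (6) by the geometric mean and integrating gives $\mathbb E|\zeta'_t-X_t|\le cT^{-2}$. Both variables are standard Gaussian, so

$$\mathbb E(\zeta_t'-X_t)^2\le\big(\mathbb E|\zeta_t'-X_t|\;\mathbb E|\zeta_t'-X_t|^3\big)^{1/2}\le c/T.$$

The pair $(\zeta'_{<t},x)$ has the law of $(\zeta_{<t},x_{t-1})$ in part (1), and it is independent of the real innovation $\zeta_t$. Hence (2) and (4) bound $\sum_t\mathbb E(X_t-\zeta_t)^2$. Since $\Psi$ is $\sigma$-Lipschitz,

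$$\mathbb E\|\xi-\xi'\|^2\le c\,\sigma^2(N+1)\log(\Lambda T/\eta).\tag{7}$$

**(4) Feasibility.** Let $\mathcal K_{i,t}\subseteq\mathcal H_{i,t}$ be the interval of values that $h_{i,t}$ takes over $\mathcal X$. If $h_{i,t-1}\in\mathcal K_{i,t-1}$, then $h_{i,t-1}+\mathcal U_{i,t}$ contains a point of $\mathcal K_{i,t}$. The projection in Step 4 lies between that point and the reference, which is also in $\mathcal K_{i,t}$. By induction, $h\in\mathcal X$.

**(5) Tracking Error.** Write $g^t=h^\star(Z^t)$, and define

$$v_t=g^t_t-g^t_{t-1},\qquad\delta_t=\|g^t_{t-1}-g^{t-1}_{t-1}\|_\infty,\qquad\delta=\sum_t\delta_t.$$

By (5), both $x-g^t_{t-1}$ and $x-g^{t-1}_{t-1}$ have law $\mathcal N(0,\eta^2I_n)$. Thus $\mathbb E\delta^2\le4nT^2\eta^2$.

Since $v_t\in\mathcal U_t$, Step 4 gives $\|h_t-g^t_t\|_\infty\le\|h_{t-1}-g^t_{t-1}\|_\infty$. By induction both sides are at most $\delta_1+\dots+\delta_t$. Therefore $\|u_t-v_t\|_\infty\le2\delta$.

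Let $F_t$ be the cost of the first $t$ periods under $\xi'$, and evaluate $G$ at $\zeta'$. Consider the coordinatewise median

$$\tilde g=\operatorname{median}(g^t-\delta_t,\ g^{t-1},\ g^t+\delta_t).$$

It lies between $g^t$ and $g^{t-1}$, so it starts at $h_0$ and respects the SoC limits. It respects the ratings because the median is monotone and commutes with translations. It is within $\delta_t$ of $g^t$, and it equals $g^{t-1}$ at time $t-1$.

Up to time $t-1$, the path $g^{t-1}$ is the cheapest feasible path to its own endpoint under $\xi'$. Hence

$$F_{t-1}(g^{t-1})\le F_{t-1}(\tilde g)\le F_{t-1}(g^t)+2TG\delta_t,$$

and so

$$f_t(v_t,\xi_t')\le F_t(g^t)-F_{t-1}(g^{t-1})+2TG\delta_t.$$

Sum over $t$, using $F_T(g^T)=V(\xi')$, and then replace $v_t$ by $u_t$. This gives $\Delta(h;\xi')\le4TG\delta$. By Cauchy–Schwarz,

$$\mathbb E\,\Delta(h;\xi')\le\mathrm{poly}\cdot\eta,\tag{8}$$

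where the polynomial does not depend on $c_0$.

**(6) Combining the Bounds.** Choose $c_0$ large. For (a), Lemma 1 gives

$$\mathrm{Regret}\le2\,\mathbb E\Delta(h;\xi')+\beta\,\mathbb E\|\xi-\xi'\|^2.$$

For (b), the identity $\mathbb EV(\xi)=\mathbb EV(\xi')$ gives

$$\mathrm{Regret}\le\mathbb E\Delta(h;\xi')+\bar c\sqrt T\,\mathbb E\|\xi-\xi'\|.$$

For (c), strong convexity gives $\|h-h^\star(\xi')\|^2\le2T^2\Delta(h;\xi')/\kappa$. Substituting (7) and (8) proves all three parts. ∎

### C. Proof of Theorem 2

We bound from both sides the covariance between the hindsight bus price and the next innovation,

$$\Gamma=\mathbb E\sum_{t<T}\zeta_{t+1}\pi_t.$$

**(1) Sensitivity of Hindsight Prices.** Adding the strong convexity inequalities for two netloads gives

$$\|u^\star(\xi)-u^\star(\tilde\xi)\|\le(\beta\Lambda\sqrt n/\kappa)\,\|\xi-\tilde\xi\|.$$

So $u^\star$, $h^\star$ and $\pi$ are Lipschitz. A Lipschitz function is differentiable almost everywhere, and its gradient vanishes almost everywhere on any given level set. Thus, for almost every $\xi$, we have $du^\star_{i,t}=0$ at breakpoints and $dh^\star_{i,t}=0$ at SoC limits. The triangular map $\Psi$ is a diffeomorphism, so these statements hold almost surely.

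Fix such a $\xi$ and a block $e$ of device $i$, with free periods $J_e\neq\emptyset$. For nearby netloads these periods stay free, and the SoC stays interior between the ends of the block. Energy can be shifted between any two of them. Therefore $\pi_t\phi_i'+k_i'$ takes a common value $\lambda_e$ on $J_e$, which is zero if $e$ is not closed.

Put $a_{i,t}=\phi_i'(u^\star_{i,t})$ and $w_{i,t}=1/q_{i,t}$. Assumption 1 gives $q_{i,t}\ge\kappa$, so $0<w_{i,t}\le\chi/\beta$. Differentiating,

$$du^\star_{i,t}=w_{i,t}(d\lambda_e-a_{i,t}\,d\pi_t),\qquad t\in J_e.$$

For a closed block these differentials sum to zero. Hence $d\lambda_e=\langle v_e,d\pi\rangle/W_e$, where

$$v_{e,t}=w_{i,t}a_{i,t}\mathbf 1\{t\in J_e\},\qquad W_e=\sum_{t\in J_e}w_{i,t}.$$

Define

$$m_t=\sum_{i\text{ free at }t}w_{i,t}a_{i,t}^2,\qquad Q=\sum_{e\text{ closed},\,J_e\ne\emptyset}\frac{v_ev_e^\top}{W_e},\qquad B=\operatorname{diag}\Big(\frac{C_t''}{1+C_t''m_t}\Big).$$

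Substitution in $d\pi_t=C_t''\big(d\xi_t+\sum_{i\text{ free}}a_{i,t}\,du^\star_{i,t}\big)$ gives $d\pi=B(d\xi+Q\,d\pi)$.

By Cauchy–Schwarz, $0\preceq Q\preceq\operatorname{diag}(m_t)$. So $B^{1/2}QB^{1/2}\prec I$, and $BQ$ has spectral radius below one. Both $B$ and $Q$ have nonnegative entries. The Jacobian of $\pi$ therefore satisfies, entry by entry,

$$A=\sum_{j\ge0}(BQ)^jB\ \ge\ BQB\ \ge\ 0.$$

In a responsive period of $e$ we have $B_{tt}\ge\beta/(2n\chi^3)$ and $v_{e,t}\ge1/(\chi^2\beta)$. Also $W_e\le\chi|J_e|/\beta$. Each consecutive responsive pair in a closed episode $e$ thus contributes at least $\beta/(4n^2\chi^{11}|J_e|)$ to $A_{t,t+1}$. Stein's identity and the monotonicity of $\Psi$ now give

$$\Gamma=\mathbb E\sum_{t<T}\sum_sA_{t,s}\frac{\partial\Psi_s}{\partial\zeta_{t+1}}\ge\frac\sigma\chi\,\mathbb E\sum_{t<T}A_{t,t+1}\ge\frac{\beta\sigma N^\circ}{4n^2\chi^{12}}.\tag{9}$$

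**(2) Comparison with a Non-Anticipatory Policy.** Apply Proposition 1 with $\varepsilon=\sigma/(\Lambda\sqrt n\,T)$, so that $\mathrm{Ent}(\alpha)\le c(N+1)L$. Let $\hat\pi_t$ be the bus price under $\hat u_t$. It is a function of $(\alpha,\zeta_{\le t})$, and $\mathbb E\|\hat\pi-\pi\|^2\le(\beta\sigma/T)^2$.

Put $b_t=\mathbb E[\zeta_{t+1}\mid\alpha,\zeta_{\le t}]$. By (2) and the chain rule for mutual information,

$$\mathbb E\|b\|^2\le2I(\alpha;\zeta)=2\,\mathrm{Ent}(\alpha).$$

Take any policy, with regret $R$ and bus prices $p_t$. Since $p_t$ depends only on $\zeta_{\le t}$ and independent randomness, $\mathbb E[b_tp_t]=\mathbb E[\zeta_{t+1}p_t]=0$. Also $\mathbb E[(\zeta_{t+1}-b_t)\hat\pi_t]=0$. Therefore

$$\Gamma=\mathbb E\sum_{t<T}(\zeta_{t+1}-b_t)(\pi_t-\hat\pi_t)+\mathbb E\sum_{t<T}b_t(\pi_t-p_t).$$

Cauchy–Schwarz and Lemma 1 give

$$\Gamma\le\frac{\beta\sigma}{\sqrt T}+\sqrt{2\,\mathrm{Ent}(\alpha)}\,\sqrt{2\beta R}.$$

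Thus $\Gamma^2\le2\beta^2\sigma^2/T+c\,\beta(N+1)LR$. Combining this with (9) proves the theorem. ∎

### D. Proof of Proposition 2

Let $C_t^*$ be the convex conjugate of $C_t$, and $k_{i,t}^*$ that of $k_i$ restricted to $\mathcal U_{i,t}$. Let $s_{i,t}$ be the support function of $\mathcal H_{i,t}-h_{i,0}$. With $\lambda_{i,T+1}=0$, the Lagrangian dual of OED maximizes

$$\sum_t\big[\pi_t\xi_t-C_t^*(\pi_t)\big]-\sum_{i,t}k_{i,t}^*(\lambda_{i,t}-\pi_t)-\sum_{i,t}s_{i,t}(\lambda_{i,t+1}-\lambda_{i,t}).$$

The constraints are polyhedral, so the maximum is attained and there is no duality gap.

Clip all dual variables to $[-\bar m,\bar m]$, where $\bar m=\max_t|C_t'(\xi_t)|$. This moves $\pi_t$ toward $C_t'(\xi_t)$, which maximizes the concave bracket. It moves the arguments of $k^*_{i,t}$ and $s_{i,t}$ toward zero, where these convex functions are smallest. Hence some dual optimum is bounded by $\bar m$.

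At that optimum, $\lambda_{i,t}-\pi_t$ is a subgradient of the restricted $k_i$ at $u^\star_{i,t}$. Strong convexity gives $|u^\star_{i,t}|\le2\bar m/\kappa$.

On the event $\bar m\le m$, every period is therefore responsive, and no device crosses its whole SoC range in one period. Apart from the first and last block of each device, every episode is closed and has length at least two, so $r_e\ge1/2$. The complementary event contributes at most $1$ to $N$. Thus $N^\circ\ge(N-2n-1)/2$. ∎

### E. Proof of Proposition 3

Let $M$ be the number of blocks, and $M_2$ the number of length at least two. All blocks are closed and all periods are responsive, with $\beta=\sigma=\chi=1$. Hence

$$\tfrac12\mathbb EM_2\le N^\circ\le N\le\mathbb EM.$$

By Theorems 1 and 2, it suffices to bound $\mathbb EM$ above and $\mathbb EM_2$ below at the claimed rates.

The storage price $\lambda=\xi+2u^\star$ is the residual of projecting $\xi$ onto the convex set of feasible values of $-2u$. It is constant on blocks, rises only when the store is full, and falls only when it is empty. As in Appendix C, the SoC at contacts has zero derivative almost surely. The Jacobian $A$ of $\lambda$ is therefore the projection that averages over blocks, and Stein's identity gives

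$$\mathbb EM=\mathbb E\operatorname{tr}A=\mathbb E\langle\zeta,\lambda\rangle.\tag{10}$$

With $\mathrm{TV}=\sum_{t<T}|\lambda_{t+1}-\lambda_t|$, summation by parts gives

$$D\cdot\mathrm{TV}=\langle\lambda,\xi-\lambda\rangle+2h_0(\lambda_T-\lambda_1).\tag{11}$$

**(1) Upper Bounds.** Let $\Pi$ average over $j\le T$ fixed intervals of nearly equal length. Stein's identity gives $\mathbb E\langle\Pi\zeta,\lambda\rangle=\mathbb E\operatorname{tr}(\Pi A)\le j$.

The term $\langle\zeta-\Pi\zeta,\lambda\rangle$ is at most $\mathrm{TV}$ times the largest absolute partial sum of $\zeta-\Pi\zeta$. These sums are centered Gaussians with variance at most $T/j$. Appendix D gives $\|\lambda\|_\infty\le\|\xi\|_\infty$, so (11) yields

$$\mathrm{TV}\le\|\xi\|^2/(4D)+2\|\xi\|_\infty.$$

Thus $\mathbb E\,\mathrm{TV}=O(T/D)$ and $\mathbb E\,\mathrm{TV}^2=O(T^2)$. A Gaussian tail bound then gives, for an absolute constant $c_2$,

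$$\mathbb EM\le j+1+c_2\sqrt{(T/j)\log T}\;\mathbb E\,\mathrm{TV}.$$

Taking $j=\lceil T/D^{2/3}\rceil$ gives $\mathbb EM=O(TD^{-2/3}\sqrt{\log T})$ for all $\mu$ and $h_0$. In case (a), (10) and (11) give $D\,\mathbb E\,\mathrm{TV}\le\mathbb EM$. Taking $j=\lceil4c_2^2T\log T/D^2\rceil$ then gives $\mathbb EM\le2j+2$. In both cases $\mathbb EM=o(T)$.

**(2) Lower Bound without Seasons.** Cut time into windows of length $2D^2$. If a window lies inside a block, the sums of $\zeta$ over its two halves differ by at most $4D$. The latter events are independent and have a fixed probability below one.

With probability at least $1-1/T$, no block is therefore longer than $cD^2\log T$. Blocks of length at least two cover at least $T-M$ periods. Hence $\mathbb EM_2=\Omega(T/(D^2\log T))$.

**(3) Lower Bound with Seasons.** Start full, and let $\mu$ have period $P=32D$, with $\mu_t=1-(2t-1)/P$ for $1\le t\le P$.

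Without noise, the optimal price $\bar\lambda$ is $\mu$ clipped to $[-1/2,1/2]$. Indeed, under this price the store releases $P/32=D$ in the first quarter of each season, rests empty in the middle half, and refills in the last quarter. These moves satisfy the KKT conditions.

The residual of a projection is firmly nonexpansive. With (10), this gives

$$\mathbb E\|\lambda-\bar\lambda\|^2\le\mathbb E\langle\zeta,\lambda-\bar\lambda\rangle=\mathbb EM.$$

Intersect the blocks with the middle halves of the seasons, and keep the pieces of length $\ell\ge2$. There are $M'\le M_2+T/P$ of them. Their expected total length is at least $T/2-\mathbb EM-T/P\ge T/4$.

On each piece $\lambda$ is constant and $\bar\lambda$ has slope $-2/P$. The piece therefore contributes at least $\ell^3/(4P^2)$ to $\|\lambda-\bar\lambda\|^2$. By Hölder's inequality,

$$(T/4)^3\le(\mathbb EM')^2\;\mathbb E\sum\ell^3\le4P^2(\mathbb EM')^2\,\mathbb EM.$$

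Hence $\mathbb EM'=\Omega(TD^{-2/3}\log^{-1/4}T)$. This dominates $T/P$ because $D\ge\log^2T$, so $\mathbb EM_2$ satisfies the same lower bound. ∎
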